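# Effects of Update Order and Conditioning: The Sharp Basin of One-Sweep Layer-wise Training for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise training updates one weight matrix at a time. For deep linear networks, Shin proved that one sweep through sufficiently many layers reaches any accuracy, provided that the target lies within Frobenius distance $O(\kappa^{-4})$ of the initialization. Here $\kappa$ is the condition number of the input data. We determine, up to absolute constants, how far this hypothesis can be relaxed for $n\times n$ layers. In the Frobenius norm, a constant radius suffices. In the spectral norm, the answer depends on the order of the updates. The radius is constant for top-to-bottom training, but it is $\Theta(1/\log\min\{n,\log\kappa\})$ for bottom-to-top training. In particular, there are symmetric positive definite targets within $(\pi^2/2+o(1))/\log n$ of the identity for which the output of one bottom-to-top sweep approaches the singular matrices as the depth grows.

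**Keywords:** deep linear networks; layer-wise training; lower bounds; QR factorization

## 1. Introduction

Deep linear networks are a standard model for the non-convexity that depth brings to training. If the hidden layers are wide and suitably initialized, gradient descent (GD) converges for general targets [4, 9]. If they are only as wide as the data and start at the identity, one usually assumes that the target is close to the initialization. The permitted distance then determines the reach of the theory.

For isotropic inputs, Bartlett, Helmbold and Long [3] showed that GD learns every target in a Frobenius ball of constant radius around the identity, and every symmetric positive definite target. Arora et al. [1] treated more general initializations, also for whitened data. For general data, the condition of Zou, Long and Gu [9], specialized to identity input and output maps, covers a Frobenius ball of radius of order $\kappa^{-2}$. The negative results of [3] and of Shamir [7] for identity or near-identity initialization use targets with a negative eigenvalue. Such targets lie at distance greater than one from the identity.

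Shin [8] analyzed layer-wise training by block coordinate gradient descent (BCGD). In a Frobenius ball of radius $O(\kappa^{-4})$, he proved that each update contracts the error by a factor independent of the depth. A deep enough network is therefore trained in a single sweep. His guarantee is the same for the ascending (bottom to top) and descending (top to bottom) orders. His experiments suggest that the better order depends on whether the input or the output dimension is larger.

In this paper, we find the size of the largest ball on which one sweep succeeds. Our main result is an example. *Ascending BCGD can fail on positive definite targets arbitrarily close to the identity in the spectral norm, however deep the network is.* The failure begins at distance of order $1/\log\min\{n,\log\kappa\}$, and we prove a matching convergence theorem. Descending BCGD has a basin of constant spectral radius, so the two orders differ even when the input and output dimensions agree. We also remove $\kappa$ from the Frobenius radius, for both orders and every depth.

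The example rests on the observation that, on strongly graded data, an ascending sweep carries out a QR factorization of the target. Several ingredients are classical. We use a triangular matrix with bounded Hermitian part and logarithmically large skew-Hermitian part, of the kind studied by Kahan [6]. The same logarithm governs the sensitivity of the Cholesky factor [5]. Our pivot identity is a variant of the relation between Householder QR and Gaussian elimination used in [2]. The ascending convergence proof uses the Rademacher–Menshov dyadic decomposition.

Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. The appendices contain the proofs.

## 2. Setup and Preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. The letters $c,C$ denote positive absolute constants.

Let the input matrix $X$ and the output matrix $Y$ have $n\ge2$ rows, with $X$ of full row rank. Set $H=XX^T$, $\kappa=\kappa(X)$ and $W^*=YX^\dagger$. A network with $n\times n$ layers computes $P=W_L\cdots W_1$. Its excess square loss is
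$$f(P)=\tfrac12\|(P-W^*)X\|_F^2 .$$

### 2.1. Block coordinate gradient descent

All layers start at $I$. Orthogonal initialization reduces to this case by changing bases in the hidden and output spaces. A sweep updates the layers in the order $1,\dots,L$ (ascending) or $L,\dots,1$ (descending).

Let $P_t$ be the product after $t$ updates, and let $E_t=P_t-W^*$. Let $A_t$ and $B_t$ be the products of the layers above and below the next layer to be updated. That layer receives the increment
$$\Delta_t=-h_tA_t^TE_tHB_t^T,\qquad h_t=\frac{\eta}{\|A_t\|^2\|B_tX\|^2},\qquad 0<\eta\le1,$$
with $\Delta_t=0$ if the denominator vanishes. This is the learning rate used in the linear convergence theorem of [8]. The descent lemma and the one-step estimate of [8, Section 3.1] give
$$f(P_{t+1})\le f(P_t)-\frac{\|\Delta_t\|_F^2}{2h_t},\tag{2.1}$$
$$f(P_{t+1})\le\Big(1-\frac{\eta}{\kappa^2(A_t)\,\kappa^2(B_t)\,\kappa^2}\Big)^2f(P_t).\tag{2.2}$$

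### 2.2. The basin of one sweep

In the first sweep, the layers not yet visited equal $I$. Hence $P_0=I$ and
$$P_{t+1}=P_t-h_tE_tHP_t^TP_t\quad\text{(ascending)},$$
$$P_{t+1}=P_t-h_tP_tP_t^TE_tH\quad\text{(descending)}.$$
These recursions do not involve $L$. Their $L$-th term is the result of one sweep at depth $L$.

For fixed $\eta$, let $r_{\rm asc}(n,\kappa)$ be the supremum of all $r$ such that the ascending recursion converges to $W^*$ whenever $\|W^*-I\|\le r$ and $\kappa(X)\le\kappa$. Define $r_{\rm des}(n,\kappa)$ in the same way.

## 3. Convergence Analysis

**Theorem 3.1.** *For all $n\ge2$, $\kappa\ge e^2$ and $0<\eta\le1$,*
$$\frac{c}{\log\min\{n,\log\kappa\}}\le r_{\rm asc}(n,\kappa)\le\frac{C}{\log\min\{n,\log\kappa\}},\qquad \frac1{18}\le r_{\rm des}(n,\kappa)\le1 .$$

*Proof.* Appendix A deduces this from Theorems 3.2–3.4. ∎

### 3.1. Failure of ascending BCGD

**Theorem 3.2.** *There are $n_0$ and numbers $\varepsilon_n=(\pi^2/2+o(1))/\log n$ with the following property. Let $n\ge n_0$, $\kappa\ge\exp(n^6)$ and $0<\eta\le1$. There is a diagonal $X$ with condition number $\kappa$ for which ascending BCGD satisfies both statements below.*

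*(a) For some symmetric positive definite $W^*$ with $\|W^*-I\|\le\varepsilon_n$, the results of one sweep satisfy*
$$\inf_L f(P_L)>0,\qquad \lim_{L\to\infty}\sigma_{\min}(P_L)=0 .$$

*(b) For every sufficiently large $L$ and every integer $1\le k\le\kappa^2\exp(-n^6)$, there is a symmetric positive definite $W^*$ with $\|W^*-I\|\le\varepsilon_n$ such that, after $k$ sweeps,*
$$\|P_{kL}-W^*\|\ge1-\varepsilon_n .$$

*Proof.* See Appendix B. ∎

In (a), one fixed problem defeats every depth. Part (b) shows that a few more sweeps do not help. In fixed dimension, the worst case requires $\Omega(\kappa^2)$ sweeps however large $L$ is, which is the order of the iteration count of a single layer.

The obstruction is topological. On graded data, the columns of the target are fitted one after another, while the remaining columns are carried along by plane rotations. The orthogonal QR factor of the resulting path never has the eigenvalue $-1$. Yet a perturbation of $I$ of size $O(1/\log n)$ can turn the orthogonal factor through an angle greater than $\pi$. Training reaches such a target by going the other way around $GL_n(\mathbb R)$. It must therefore fail for some target on the segment between that one and $I$.

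### 3.2. Convergence of BCGD

Put $\gamma=1-\eta/(2\kappa^2)$. The next theorem shows that the distance in Theorem 3.2 has the optimal order.

**Theorem 3.3.** *If $\|W^*-I\|\le c/\log\min\{n,2+\log\kappa\}$, then one ascending sweep gives $f(P_L)\le\gamma^{2L}f(I)$ for every $L$.*

*Proof.* See Appendix C. ∎

**Theorem 3.4.** *If $\|W^*-I\|\le1/18$, then one descending sweep gives $f(P_L)\le\gamma^{2L}f(I)$ for every $L$.*

*Proof.* See Appendix D. ∎

For large $n$, reversing the order of the updates therefore solves every problem in Theorem 3.2. In the Frobenius norm, the difference between the orders disappears.

**Theorem 3.5.** *If $\|W^*-I\|_F\le1/60$, then $k$ sweeps in either order give $f(P_{kL})\le\gamma^{2kL}f(I)$ for all $k$ and $L$.*

*Proof.* See Appendix E. ∎

For square layers, this replaces the radius $O(\kappa^{-4})$ of [8] by a constant. Theorem 3.2 shows that the Frobenius norm here cannot be replaced by the spectral norm, whatever constant is used.

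## 4. Conclusion

The basin of one sweep has constant radius in the Frobenius norm. In the spectral norm, its radius is constant for the descending order and of order $1/\log\min\{n,\log\kappa\}$ for the ascending order. Our examples have very large dimension and condition number, as Theorem 3.3 shows they must. The bad target is located by a continuity argument, and we do not claim that such targets have positive measure. The corresponding questions for exact line search and for end-to-end GD are not settled here.

## Appendix A. Proof of Theorem 3.1

The lower bounds follow from Theorems 3.3 and 3.4.

Take $X=\operatorname{diag}(2,\dots,2,1)$ and $W^*=\operatorname{diag}(1,\dots,1,-\alpha)$ with $0<\alpha\le1$, in the spirit of [3]. In both orders, the last diagonal entry of $P_t$ evolves by $w\mapsto w(1-\frac\eta4w(w+\alpha))$ and stays in $(0,1]$. Letting $\alpha\to0$ shows that both radii are at most $1$.

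Let $n'=\lfloor\min\{n,\log\kappa\}^{1/6}\rfloor$. If $n'<n_0$, the bound $1$ suffices. Otherwise, apply Theorem 3.2(a) in dimension $n'$. Append $n-n'$ coordinates on which $W^*$ is the identity and $X$ is $\|X\|$ times the identity. The iterates in the original block are unchanged, so $r_{\rm asc}\le\varepsilon_{n'}$. ∎

## Appendix B. Proof of Theorem 3.2

Let $d=2m$ be large. For $P\in GL_d(\mathbb R)$, let $\mathcal Q(P)$ be the orthogonal factor in the QR factorization whose triangular factor has positive diagonal. Define
$$\mathcal B=\{P:\|P-I\|<1\},\qquad \mathcal C=\{P\in GL_d(\mathbb R):\det(I+\mathcal Q(P))\neq0\}.$$
The set $\mathcal B$ is convex. By the Cayley transform, $\mathcal C$ is homeomorphic to the product of the skew-symmetric matrices and the upper triangular matrices with positive diagonal. Both sets are therefore contractible.

For $P\in\mathcal B\cap\mathcal C$, go from $I$ to $P$ inside $\mathcal C$ and return inside $\mathcal B$. This loop has a well-defined class $\chi(P)\in\pi_1(GL_d(\mathbb R),I)=\mathbb Z/2$. The class is constant along paths in $\mathcal B\cap\mathcal C$. Recall that a full turn in one plane represents the nonzero class.

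### B.1. The target

**Lemma B.1.** *For large even $d$, there is a symmetric positive definite $S$ with*
$$\|S-I\|\le\frac{\pi^2/2+o(1)}{\log d},\qquad \sigma_{\min}^2(I+\mathcal Q(S))\ge\frac2d,\qquad \chi(S)\ne0 .$$

*Proof.* We regard complex $m\times m$ matrices as real $d\times d$ matrices, replacing each entry $a+ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. Unitary matrices become orthogonal, Hermitian matrices become symmetric, and unit upper triangular matrices remain so.

Let $T$ be strictly upper triangular with
$$T_{jk}=\frac{\pi/m}{\sin(\pi(k-j)/m)}\qquad(k>j).$$
Write $iT=iK+N$, where $K=(T+T^T)/2$ and $N=i(T-T^T)/2$ are Hermitian.

For $1\le l\le m$, the vector $(e^{i\pi(2l-1)k/m})_k$ is an eigenvector of $T-T^T$ with eigenvalue
$$\frac{i\pi}m\sum_{j=1}^{m-1}\frac{\sin((2l-1)\pi j/m)}{\sin(\pi j/m)}=\frac{i\pi}m(m+1-2l).$$
Here we used $\sin((2l-1)\phi)/\sin\phi=\sum_{|r|<l}e^{2ir\phi}$. Thus $\|N\|\le\pi/2$.

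The matrix $K$ is circulant, with eigenvalues
$$\mu_l=\frac\pi{2m}\sum_{j=1}^{m-1}\frac{\cos(2\pi lj/m)}{\sin(\pi j/m)},\qquad 0\le l<m .$$
We have $\mu_0=\log m+O(1)$. For $l\neq0$ and $m\ge6$, bounding the sines by $1$ gives $\mu_0\pm\mu_l\ge\pi(m-2)/(2m)\ge1$. With $\tau=\pi/(\mu_0-\frac12)$, it follows that
$$\tau\mu_0=\pi+\tau/2,\qquad |\tau\mu_l|\le\pi-\tau/2\quad(l\ne0).\tag{B.1}$$

For $0\le t\le\tau$, let $J(t)=e^{-itK}e^{itT}$. Then $\mathcal Q(J(t))=e^{-itK}$ and $J'=e^{-itK}Ne^{itK}J$. The coefficient in this equation is Hermitian and has norm at most $\pi/2$. Hence $\|J(t)-I\|\le e^{\pi\tau/2}-1$. Moreover, $J(\tau)=I+N_1+O(\tau^2)$, where $N_1$ is Hermitian and $\|N_1\|=O(\tau)$.

Set $S=(J(\tau)^*J(\tau))^{1/2}$. Then $\|S-I\|\le e^{\pi\tau/2}-1$, which is the first claim. The binomial series gives $S=I+N_1+O(\tau^2)$. Thus $S=UJ(\tau)$ with $U$ unitary and $\|U-I\|=O(\tau^2)$.

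By (B.1), $\sigma_{\min}(I+e^{-i\tau K})\ge2\sin(\tau/4)$. So the path $U^sJ(\tau)$, $0\le s\le1$, lies in $\mathcal B$ and satisfies $\sigma_{\min}(I+\mathcal Q(\cdot))\ge\tau/4$. This proves the second claim and gives $\chi(S)=\chi(J(\tau))$.

Let $v$ be a unit eigenvector for $\mu_0$, and put $K'=K-(2\pi/\tau)vv^*$. By (B.1), the path $\alpha(t)=e^{-itK'}e^{itT}$ joins $I$ to $J(\tau)$ inside $\mathcal C$. The path $J(t)$ joins them inside $\mathcal B$. In a topological group, the loop formed by these two paths is homotopic to
$$t\mapsto\alpha(t)J(t)^{-1}=\exp\big(2\pi i(t/\tau)vv^*\big).$$
This is a full turn in one real plane. ∎

### B.2. A model path

Fix this $S$ and write $S=QR$. Let $q_k=Qe_k$, and let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}(q_k,\dots,q_d)$. Note that $R_{kk}\ge\sigma_{\min}(S)\ge1/2$.

We define a path $Z(u)$, $0\le u\le d$, starting at $Z(0)=I$. For $u=k-1+s$ with $0\le s\le1$, set
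$$v_k=(S-Z(k-1))e_k,\qquad p(s)=\Pi_k\big(Se_k-(1-s)v_k\big),\qquad Z'=\frac{v_k\,p^T}{\|p\|^2}Z.\tag{B.2}$$
As long as $p\neq0$, induction on $k$ and substitution give $Ze_j=Se_j$ for $j<k$ and $Ze_k=Se_k-(1-s)v_k$. Put $\Gamma=\exp(d^3)$.

**Lemma B.2.** *For large $d$, the path is well defined and $Z(d)=S$. Along it, $\|p\|^2\ge1/(8d)$, $Z(u)\in\mathcal C$, and $\|Z(u)\|,\|Z(u)^{-1}\|\le\Gamma$.*

*Proof.* By a $k$-rotation we mean the identity, or a rotation through an angle $\theta\in(0,\pi)$ in a plane spanned by $e_k$ and a unit vector in $\operatorname{span}(e_{k+1},\dots,e_d)$. For a $1$-rotation $G$ and any matrix $V$ of size $d-1$, there is a unit vector $b$ with
$$I+G\begin{pmatrix}1&0\\0&V\end{pmatrix}=\begin{pmatrix}1+\cos\theta&-\sin\theta\;b^TV\\ \sin\theta\;b&I+V-(1-\cos\theta)bb^TV\end{pmatrix}.$$
The Schur complement of the first entry is exactly $I+V$. Iterating gives the following fact.

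$(*)$ Let $G_j$ be a $j$-rotation through $\theta_j$ for $j\le k$, and let the orthogonal matrix $V$ fix $e_1,\dots,e_k$. Then $k$ steps of Gaussian elimination on $I+G_1\cdots G_kV$ have pivots $1+\cos\theta_j$ and leave the trailing block of $I+V$.

We show by induction that there is a product $U_{k-1}=G_1\cdots G_{k-1}$ of such rotations with
$$U_{k-1}e_j=q_j\ \ (j<k),\qquad \Pi_kZ(k-1)e_j=U_{k-1}e_j\ \ (j\ge k).$$
For $k=1$, take $U_0=I$.

Let $\theta_k$ be the angle between $U_{k-1}e_k$ and $q_k$. Applying $(*)$ with $V=U_{k-1}^TQ$ shows that $1+\cos\theta_k$ is the $k$-th pivot of $I+Q$. This pivot equals $x^T(I+Q)x$ for some $x$ with $x_k=1$. Since $x^T(I+Q)x=\frac12\|(I+Q)x\|^2$, Lemma B.1 gives $1+\cos\theta_k\ge1/d$. Now $p(s)=(1-s)U_{k-1}e_k+sR_{kk}q_k$, so
$$\|p(s)\|^2\ge\frac{1+\cos\theta_k}2\,(1-s+sR_{kk})^2\ge\frac1{8d}.$$

Let $G_k(s)$ be the $k$-rotation that carries $e_k$ to $U_{k-1}^Tp/\|p\|$. Its plane is fixed, and its angle increases from $0$ to $\theta_k$. For $j>k$, the vector $w_j=U_{k-1}G_k(s)e_j$ is orthogonal to $p$, and $w_j'$ is parallel to $p$. Define $\beta_j$ by $w_j'=-\beta_j'p$ and $\beta_j(0)=0$. Then $|\beta_j|\le\pi\sqrt{8d}$.

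Both $w_j+\beta_jp$ and $\Pi_kZe_j$ solve $z'=p'p^Tz/\|p\|^2$ with the same initial value, so they are equal. Taking $s=1$ closes the induction. This also shows that $\mathcal Q(Z)=U_{k-1}G_k(s)$, so $Z\in\mathcal C$ by $(*)$.

Finally, $(Ze_j)'=\beta_jv_k$ for $j>k$. The largest column norm therefore grows by a factor $O(\sqrt d)$ per stage, and $\|Z\|\le d^{O(d)}$. Also $\det Z=\|p\|\prod_{j<k}R_{jj}\ge2^{-d}(8d)^{-1/2}$. Hence $\|Z^{-1}\|\le\|Z\|^{d-1}/\det Z\le d^{O(d^2)}$. ∎

### B.3. BCGD follows the model path

**Lemma B.3.** *There is an absolute constant $c_0\ge1$ such that the following holds for large $d$. Let $\delta=\Gamma^{-4c_0d}$, $\lambda_j=\delta^{j-1}$, $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $W^*=S$. For $0<h\le\delta$, let*
$$P_0=I,\qquad P_{t+1}=P_t-hE_tHP_t^TP_t.$$
*Then there are $t^*$ and $0=u_0\le\dots\le u_{t^*}=d$ such that*
$$u_{t+1}-u_t\le\delta^{1/4},\qquad\|P_t-Z(u_t)\|\le\delta^{1/4},\qquad f(P_{t^*})\le\Gamma^3\delta^d .$$

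*Proof.* Write $a\lesssim b$ if $a\le\Gamma^Cb$, where $C$ is absolute and independent of $c_0$. Put $t_0=0$ and
$$t_k=t_{k-1}+\lceil\Gamma^4/(h\lambda_k)\rceil,\qquad\rho_k=\Gamma^{c_0k}\sqrt\delta\le\delta^{1/4}.$$
We prove by induction that
$$\|P_{t_k}-Z(k)\|\le\rho_k,\qquad f(P_{t_k})\le\Gamma^3\lambda_{k+1}.\tag{B.3}$$
The case $k=0$ is clear. Consider $t_{k-1}\le t\le t_k$, for as long as $\|P_t\|,\|P_t^{-1}\|\le3\Gamma$. All sums below run over these steps, and (2.1) applies to them.

*Step 1: removing the fitted columns.* Let $\hat P_t$ and $\hat E_t$ consist of the first $k-1$ columns of $P_t$ and $E_t$. They are empty if $k=1$. By (B.3), (2.1) and Cauchy–Schwarz,
$$\sum_t h\lambda_k\lesssim1,\qquad\|\hat E_t\|\lesssim\sqrt\delta,\qquad\sum_t\|P_{t+1}-P_t\|\lesssim1 .$$
Define
$$C_t=\hat P_t^\dagger P_t,\qquad\hat\Pi_t=I-\hat P_t\hat P_t^\dagger,\qquad\tilde P_t=P_t-\hat E_tC_t.$$
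The matrix $\hat P_t$ is close to the first $k-1$ columns of $S$, which are well conditioned. Thus
$$\|\tilde P_t-P_t\|+\|\hat\Pi_t-\Pi_k\|\lesssim\sqrt\delta,\qquad\|C_{t+1}-C_t\|\lesssim\|P_{t+1}-P_t\| .$$
With $\Delta_t=-hE_tHP_t^T$, we have $\Delta_t\hat P_t=\hat E_{t+1}-\hat E_t$. Since $P_t=\hat P_tC_t+\hat\Pi_tP_t$, this gives
$$\tilde P_{t+1}-\tilde P_t=\Delta_t\hat\Pi_tP_t-\hat E_{t+1}(C_{t+1}-C_t).$$
Furthermore, $\Delta_t\hat\Pi_t=-h\sum_{j\ge k}\lambda_jE_te_j(\hat\Pi_tP_te_j)^T$. The terms with $j>k$ contribute $\lesssim\delta$ over the whole stage. Writing $\tilde p_t=\Pi_k\tilde P_te_k$, we obtain
$$\tilde P_{t+1}=\tilde P_t+h\lambda_k(S-\tilde P_t)e_k\,\tilde p_t^{\,T}\tilde P_t+\xi_t,\qquad\sum_t\|\xi_t\|\lesssim\sqrt\delta.\tag{B.4}$$

*Step 2: changing time.* Let $a_t=h\lambda_k\|\tilde p_t\|^2$, so that $a_t\lesssim\delta$ and $\sum a_t\lesssim1$. Define
$$s_{t_{k-1}}=0,\qquad1-s_{t+1}=(1-a_t)(1-s_t),\qquad u_t=k-1+s_t.$$
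Column $k$ of (B.4) reads
$$(S-\tilde P_{t+1})e_k=(1-a_t)(S-\tilde P_t)e_k-\xi_te_k.$$
Therefore
$$\|(S-\tilde P_t)e_k-(1-s_t)v_k\|+\|\tilde p_t-p(s_t)\|\lesssim\rho_{k-1}.$$
It follows that $h\lambda_k(S-\tilde P_t)e_k\tilde p_t^{\,T}$ differs from $(s_{t+1}-s_t)v_kp(s_t)^T/\|p(s_t)\|^2$ by $\lesssim a_t\rho_{k-1}$. By (B.2), Lemma B.2 and Taylor's theorem, the latter matrix differs from $Z(u_{t+1})Z(u_t)^{-1}-I$ by $\lesssim a_t^2$. Thus
$$\sum_t\big\|Z(u_{t+1})^{-1}\tilde P_{t+1}-Z(u_t)^{-1}\tilde P_t\big\|\lesssim\rho_{k-1},$$
and hence $\|P_t-Z(u_t)\|\lesssim\rho_{k-1}$.

In particular, $\|P_t\|,\|P_t^{-1}\|\le2\Gamma$. One update has size $\lesssim\delta$, so the provisional bound $3\Gamma$ holds at the next step. It therefore holds throughout the stage.

*Step 3: the end of the stage.* Since $\|\tilde p_t\|^2\ge1/(16d)$, we have $1-s_{t_k}\le\exp(-\Gamma^4/(16d))\le\delta$. Reset $u_{t_k}=k$. For a large enough absolute $c_0$, we then have $\|P_t-Z(u_t)\|\le\rho_k$ on the whole stage. The increments of $u_t$ are $\lesssim\delta$.

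For the loss, note that $\|E_tH\|_F^2\ge\lambda_k\big(2f(P_t)-\lambda_{k+1}\|E_t\|_F^2\big)$ and $\|E_t\|_F^2\le16d\Gamma^2$. By (2.1),
$$f(P_{t+1})\le f(P_t)-\frac{h\lambda_k}{9\Gamma^2}\big(f(P_t)-8d\Gamma^2\lambda_{k+1}\big).$$
Hence $f(P_{t_k})\le8d\Gamma^2\lambda_{k+1}+e^{-\Gamma^2/9}\Gamma^3\lambda_k\le\Gamma^3\lambda_{k+1}$. This proves (B.3). Take $t^*=t_d$. ∎

### B.4. Completion of the proof

Let $d\in\{n-1,n-2\}$ be even, and let $\varepsilon_n$ be the bound on $\|S-I\|$ in Lemma B.1. Put $M=\kappa\delta^{(d-1)/2}$ and, for $0\le s\le1$,
$$X=MI_{n-d}\oplus\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d}),\qquad W^*_s=I_{n-d}\oplus\big(I+s(S-I)\big).$$
For large $n$, we have $\delta^d=\exp(-4c_0d^5)\ge\exp(-n^6)$. Thus $M^2\ge1/\delta$, $\kappa(X)=\kappa$, and $k\le M^2$ in part (b).

Every layer stays block diagonal, with first block $I_{n-d}$. Hence $h_t\le M^{-2}$, and the iterates depend continuously on $s$. From now on we look only at the second block.

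By (2.1), $\sum_t\|\Delta_t\|_F^2\le2f(I)/M^2\le2\varepsilon_n^2/M^2$. In $k$ sweeps, each layer therefore travels a total distance of at most $\sqrt2\,\varepsilon_n<1$. Only one layer moves at a time, so the polygonal path through $P_0,\dots,P_{kL}$ lies in $GL_d(\mathbb R)$.

Let $L\ge t^*$, where $t^*$ comes from Lemma B.3 with $h=\eta/M^2$. Suppose that $P_{kL}\in\mathcal B$ for every $s$. Closing each polygonal path by a segment to $I$ then gives a continuous family of loops in $GL_d(\mathbb R)$. At $s=0$, the loop is constant.

At $s=1$, the first $t^*$ iterates are those of Lemma B.3. Indeed, their norms are at most $2\Gamma\le M$, so $h_t=\eta/M^2$. The path $Z$ has Lipschitz constant $\Gamma^{O(1)}$. This part of the polygonal path is therefore within $\Gamma^{O(1)}\delta^{1/4}<1/\Gamma$ of a reparametrization of $Z$, and the linear homotopy between them stays in $GL_d(\mathbb R)$.

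For $t\ge t^*$, monotonicity of the loss gives $\|P_t-S\|^2\le2\Gamma^3\delta$, so the rest of the loop lies in $\mathcal B$. Since $Z$ lies in $\mathcal C$, the loop at $s=1$ has class $\chi(S)\neq0$. This is a contradiction. Hence $\|P_{kL}-I\|\ge1$ for some $s$, which proves (b).

For (a), let $\mathcal S_L$ be the set of $s\in[0,1]$ for which one sweep at depth $L$ leaves loss at least $\frac12\lambda_d(1-\varepsilon_n)^2$. These sets are compact. They decrease with $L$ by (2.1), and they are nonempty by the case $k=1$ above. Choose $s$ in their intersection.

For this $s$, the loss is bounded below. The sequence $P_t$ is bounded, so $h_t$ is bounded below, and (2.1) gives $E_tHP_t^T\to0$. Since $\|E_tH\|$ is bounded below, $\sigma_{\min}(P_t)\to0$. ∎

## Appendix C. Proof of Theorem 3.3

Let $\varepsilon=\|W^*-I\|$, $N=\min\{n,2+\log\kappa\}$ and $J=\lceil\log_2N\rceil$. By hypothesis, $\varepsilon J$ is at most a small absolute constant. Define
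$$V_t=P_t(W^*)^{-1},\qquad F_t=V_t-I,\qquad D_t=I-V_t^{-1},\qquad G=\frac{\eta\,W^*H(W^*)^T}{\|W^*X\|^2}.$$
Then $D_0=I-W^*$ and $\frac{\eta}{2\kappa^2}I\preceq G\preceq\eta I$. The update becomes
$$V_{t+1}=(I-\theta_tF_tGV_t^T)V_t,\qquad\theta_t=\frac{\|W^*X\|^2}{\|V_tW^*X\|^2}.$$
For a unit vector $x$, put
$$y_t=D_t^Tx,\qquad s_t=y_t-y_{t+1},\qquad b_t=G^{1/2}y_t,\qquad\omega_t=\|b_t\|^2.$$

*Step 1: one update.* Suppose that $\|F_t\|\le1/100$. Then $|\theta_t-1|\le0.021$, the matrix $V_{t+1}$ is invertible, and $D_t-D_{t+1}=\theta_tV_{t+1}^{-1}F_tGV_t^T$. Since $V_{t+1}^{-T}x=V_t^{-T}x+s_t$ and $F_t^TV_t^{-T}x=y_t$, we obtain
$$s_t=V_tG^{1/2}u_t,\qquad u_t:=\theta_tG^{1/2}(y_t+F_t^Ts_t).$$
It follows that
$$\|s_t-Gy_t\|\le\tfrac1{20}\|Gy_t\|,\qquad\|u_t-b_t\|\le\tfrac1{20}\|b_t\|.\tag{C.1}$$
Consequently,
$$\omega_{t+1}\le\omega_t-2\langle Gy_t,s_t\rangle+\|s_t\|^2\le\omega_t-\tfrac12\|Gy_t\|^2\le\Big(1-\frac\eta{4\kappa^2}\Big)\omega_t.\tag{C.2}$$
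For every vector $z$, we also have
$$\langle z,s_t\rangle=\langle G^{1/2}z,u_t\rangle+\langle G^{1/2}F_t^Tz,u_t\rangle.\tag{C.3}$$

*Step 2: the induction hypothesis.* We prove by induction on $T$ that $V_0,\dots,V_T$ are invertible and that, for every unit vector $x$,
$$\sum_{t<T}\omega_t\le2\varepsilon^2,\qquad\|y_j-y_i\|^2\le9\sum_{i\le t<j}\omega_t\quad(0\le i\le j\le T).\tag{C.4}$$
The case $T=0$ is clear. Assume (C.4) for $T$. Then $\|D_t\|\le6\varepsilon$, and so $\|F_t\|\le1/100$, for $t\le T$. Step 1 applies to all these $t$.

Put $\Omega_a=\sum_{t=a}^T\omega_t$. By (C.2) and (C.4), $\Omega_0\le3\varepsilon^2$. Let $\Sigma_t=D_tGD_t^T$, so that $\omega_t=x^T\Sigma_tx$. Taking traces gives $\sum_{t\le T}\|\Sigma_t\|\le3n\varepsilon^2$.

By (C.2), we also have $\|\Sigma_t\|\le\varepsilon^2\min\{\eta,3/(t+1)\}$. Use this bound up to $t=\lceil\kappa^2/\eta\rceil$, and the geometric decay in (C.2) afterwards. This gives $\sum_{t\le T}\|\Sigma_t\|\le C\varepsilon^2(1+\log\kappa)$. Hence the matrices $M_t=F_tGF_t^T=V_t\Sigma_tV_t^T$ satisfy
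$$\sum_{t\le T}\|M_t\|\le CN\varepsilon^2.\tag{C.5}$$

*Step 3: dyadic decomposition.* Let $\mu=\|\sum_{t\le T}M_t\|$. For $a\le T$ and a sequence of vectors $z=(z_t)$, define the seminorm
$$[z]_a=\Big(\sum_{t=a}^Tz_t^TM_tz_t\Big)^{1/2}.$$
We claim that
$$[y-y_a]_a\le C\sqrt{\Omega_a}\,(J\sqrt\mu+\varepsilon).\tag{C.6}$$

We may assume $\Omega_a>0$. Let $\phi(t)=\Omega_a^{-1}\sum_{a\le i<t}\omega_i$. At level $j$, partition $[0,1]$ into $2^j$ dyadic intervals. Let $\pi_j(t)$ be the first index in $[a,T]$ whose $\phi$-value lies in the same interval as $\phi(t)$. Then
$$y_t-y_a=\sum_{j=1}^J\big(y_{\pi_j(t)}-y_{\pi_{j-1}(t)}\big)+\big(y_t-y_{\pi_J(t)}\big).$$
The $j$-th summand takes at most $2^j$ values. By (C.4), each value has squared norm at most $9\cdot2^{1-j}\Omega_a$. The squared seminorm of this summand is thus at most $18\mu\Omega_a$. By (C.4) and (C.5), the squared seminorm of the last term is at most $9\cdot2^{-J}\Omega_a\cdot CN\varepsilon^2$. This proves (C.6).

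Since $F_t=D_t+D_tF_t$, we have $F_t^Tx=y_t+F_t^Ty_t$. Therefore
$$[x]_0\le\sqrt{\Omega_0}+[y]_0\le\sqrt3\,\varepsilon+\varepsilon\sqrt\mu+C\varepsilon(J\sqrt\mu+\varepsilon).$$
The maximum of the left side over unit vectors $x$ is $\sqrt\mu$. As $\varepsilon J$ is small, we conclude that
$$\sqrt\mu\le2\varepsilon,\qquad[y-y_a]_a\le C\varepsilon J\sqrt{\Omega_a},\qquad[y]_0\le CJ\varepsilon^2.\tag{C.7}$$

*Step 4: closing the induction.* Sum the identity $\|y_t\|^2-\|y_{t+1}\|^2=2\langle y_t,s_t\rangle-\|s_t\|^2$ over $t\le T$. By (C.1), (C.3) and (C.7),
$$0.79\,\Omega_0\le\varepsilon^2+2.1\,[y]_0\sqrt{\Omega_0}\le(1+C\varepsilon J)\varepsilon^2 .$$
Thus $\Omega_0\le2\varepsilon^2$.

Next let $z_t=y_t-y_{T+1}$. By (C.2), $\|G^{1/2}z_t\|\le2\|b_t\|$. By (C.7), $[z]_a\le C\varepsilon J\sqrt{\Omega_a}+2\varepsilon\|z_a\|$. Using (C.1) and (C.3) again,
$$\|z_a\|^2\le2\sum_{t=a}^T\langle z_t,s_t\rangle\le(4.2+C\varepsilon J)\,\Omega_a+4.2\,\varepsilon\|z_a\|\sqrt{\Omega_a}.$$
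Hence $\|z_a\|^2\le9\Omega_a$, and (C.4) holds for $T+1$.

We have shown that $\|F_t\|\le1/100$ for all $t$. Thus $\kappa^2(P_t)\le2$, and (2.2) gives the theorem. ∎

## Appendix D. Proof of Theorem 3.4

Rescale so that $\|H\|=1$, and let $\varepsilon=\|E_0\|\le1/18$. The update is $E_{t+1}=E_t-\eta N_tE_tH$, where $N_t=P_tP_t^T/\|P_t\|^2$.

Suppose that $\|E_i\|\le2\varepsilon$ for $i<t$. Then $\|P_i-I\|\le1/6$, so $\frac12I\preceq N_i\preceq I$. For $0\le\lambda\le1$, the matrix $\Phi(\lambda)=(I-\eta\lambda N_{t-1})\cdots(I-\eta\lambda N_0)$ therefore satisfies
$$\|\Phi(\lambda)\|\le(1-\eta\lambda/2)^t,\qquad\|\Phi'(\lambda)\|\le\eta t(1-\eta\lambda/2)^{t-1}.$$
Let $\Pi(\lambda)$ be the spectral projection of $H$ for $[0,\lambda]$. Checking on each eigenvector of $H$ gives
$$E_t=\Phi(1)E_0-\int_0^1\Phi'(\lambda)E_0\Pi(\lambda)\,d\lambda .$$
With $q=(1-\eta/2)^t$, we get $\|E_t\|\le\varepsilon(q+2(1-q))\le2\varepsilon$. By induction, $\kappa^2(P_t)\le(7/5)^2<2$ for all $t$, and (2.2) applies. ∎

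## Appendix E. Proof of Theorem 3.5

Conjugate all matrices by one orthogonal matrix and rescale the data, so that $H$ is diagonal and $\|H\|=1$. In this proof, absolute values and inequalities between matrices are entrywise.

Let $G_i=h_iE_iH$ and $S_t=\sum_{i<t}|\Delta_i|$. We prove by induction that $\|S_t\|_F\le1/20$. Assume this for $t$, and put $Z=\sum_{j\ge0}S_t^j$. Then $\|Z-I\|\le1/19$. Expanding the products of layers gives
$$|A_i-I|\le Z-I,\qquad|B_i-I|\le Z-I\qquad(i\le t).$$
The singular values of $A_i$ and $B_i$ thus lie in $[18/19,20/19]$, and $h_i\le(19/18)^4<5/4$.

We have $E_{i+1}=E_i-A_iA_i^TG_iB_i^TB_i$, and $|1-\xi|\le1-0.6\,\xi$ for $0\le\xi\le5/4$. Since $H$ is diagonal,
$$|E_{i+1}|\le|E_i|-0.6\,|G_i|+\big(ZZ^T|G_i|Z^TZ-|G_i|\big).$$
Let $T=\sum_{i\le t}|G_i|$. Summing over $i\le t$ and taking Frobenius norms yields
$$0.6\,\|T\|_F\le\|E_0\|_F+\big((20/19)^4-1\big)\|T\|_F\le\tfrac1{60}+0.23\,\|T\|_F .$$
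Finally, $S_{t+1}\le Z^TTZ^T$, so
$$\|S_{t+1}\|_F\le\frac{(20/19)^2}{60\cdot0.37}<\frac1{20}.$$
This closes the induction. Hence $\kappa^2(A_t)\kappa^2(B_t)\le(10/9)^4<2$ for all $t$, and (2.2) applies. ∎
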